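# On Differential Stability of Convex Problems with Difference Equation Constraints: Sharp Exponents in Dimensions up to Three

Claude

*Autonomous unpublished manuscript*

**Abstract.** For generalized polyhedral convex problems, Yen, An, Huong, and Luan showed that the coderivative lower estimates for the subdifferential and the singular subdifferential of the optimal value function are exact under a polyhedrality assumption and can be strict without it. We determine how strict they can be when the variables lie in $\ell_p(\mathbb Z^d)$, $1<p<\infty$, and the equality constraints are difference equations with constant coefficients. Let $\nu$ count the inequality constraints and the affine pieces of the objective beyond the first. Suppose that $d\le3$, or that the parameter is a single scalar sequence. If $|1/p-1/2|\le 1/(2d)$, a nonempty lower estimate misses at most $\nu$ dimensions, and this bound is attained. Outside this range, for any $d$, it can miss infinitely many dimensions even when $\nu=0$. If all closed shift-invariant equality constraints are allowed, the bound holds exactly for $p=2$. The case $d=3$ rests on a Bochner–Riesz estimate averaged over scales.

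## 1 Introduction

Formulas that express the subdifferential of an optimal value function through multipliers usually need a qualification condition; see Rockafellar [15] and An and Yen [3]. Polyhedrality often makes such conditions unnecessary. In infinite dimensions, however, a polyhedral convex set allows only finitely many scalar equations. Problems governed by state equations belong to the larger class of *generalized* polyhedral convex problems, whose calculus was developed by Luan, Yao, and Yen [13].

For this class, An, Luan, and Yen [2] obtained lower and upper estimates for the subdifferential and the singular subdifferential of the optimal value function. The lower estimate is the closure of the set of subgradients produced by multipliers. Yen, An, Huong, and Luan [19] proved that the upper estimates are always equalities. They also proved that the lower estimates are equalities if the objective function or the constraint map is polyhedral. Using two subspaces of a Hilbert space with nonclosed sum, they constructed a problem in which the lower estimates miss one dimension.

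Our aim is to decide how far this phenomenon extends to problems whose equality constraints are difference equations with constant coefficients on $\mathbb Z^d$. Such problems are generally not polyhedral, and the relevant sums of subspaces need not be closed. The answer turns out to depend on whether the exponent of the space $\ell_p(\mathbb Z^d)$ satisfies

$$\Big|\frac1p-\frac12\Big|\le\frac1{2d}.\tag{1.1}$$

For $d=1,2,3$, this means $1<p<\infty$, $\ 4/3\le p\le4$, and $3/2\le p\le3$, respectively.

Outside the range (1.1), we construct problems without inequality constraints in which both lower estimates miss infinitely many dimensions. Inside it, we prove that a nonempty lower estimate misses at most one dimension for each inequality and each additional affine piece of the objective. This bound is optimal. We prove it for all systems when $d\le3$, and for every $d$ when the parameter has one component or $p=2$. In these cases, for affine problems, the difference structure replaces polyhedrality: the singular lower estimate is exact, and the ordinary one is exact as soon as it is nonempty. The remaining case, with $d\ge4$, several parameter components, and $p\ne2$ in the range (1.1), is left open.

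The exponent $2d/(d-1)$ is familiar from the uniqueness theory for a single convolution equation, due to Edgar and Rosenblatt [6], Puls [14], Linnell and Puls [12], and Agranovsky and Narayanan [1]. That theory supplies the analytic input for our examples and for one-component parameters. For systems with $d=3$, we also need uniformly bounded Fourier cutoffs around a curve. The usual cutoffs are not uniformly bounded, because of the Kakeya phenomenon found by Fefferman [7]. We show that their averages are.

Section 2 fixes the setting and poses two questions. Section 3 contains the examples, and Section 4 the Fourier estimate. Section 5 proves the matching upper bounds. Section 6 gives concluding remarks.

## 2 Basic Definitions and Preliminaries

A subset of a locally convex space is *polyhedral convex* if it is given by finitely many continuous affine inequalities. It is *generalized polyhedral convex* if it is the intersection of such a set with a closed affine subspace. These terms apply to functions through their epigraphs and to set-valued maps through their graphs. We write $\delta(\cdot;C)$ for the indicator function, $N(\cdot;C)$ for the normal cone, and $L^\perp$ for the annihilator. At a point where a convex function $f$ is finite, $\partial^\infty f(z)=N(z;\operatorname{dom}f)$.

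Let $\varphi:X\times Y\to\overline{\mathbb R}$ be proper, and let $\varphi$ and $G:X\rightrightarrows Y$ be generalized polyhedral convex. Consider

$$\mu(x)=\inf\{\varphi(x,y)\mid y\in G(x)\}.\tag{$P_x$}$$

Throughout, $\mu(\bar x)$ is finite, $\bar y$ solves $(P_{\bar x})$, and $\bar z=(\bar x,\bar y)$. Put $\mathcal S=\partial\varphi(\bar z)+N(\bar z;\operatorname{gph}G)$ and

$$A=\overline{\{x^*\mid (x^*,0)\in\mathcal S\}},\qquad B=\{x^*\mid (x^*,0)\in\overline{\mathcal S}\},$$

with weak\* closures. Define $A^\infty$ and $B^\infty$ in the same way, using $\partial^\infty\varphi(\bar z)$. By [19, Proposition 3.1], $A$ and $A^\infty$ are the coderivative lower estimates of [2].

**Theorem 2.1** (See [2] and [19, Theorem 4.1]). *One has $A\subset\partial\mu(\bar x)=B$ and $A^\infty\subset\partial^\infty\mu(\bar x)=B^\infty$.*

**Theorem 2.2** (See [13, Theorem 4.17]). *If $f_1$ is proper polyhedral convex and $f_2$ is proper generalized polyhedral convex, then $\partial(f_1+f_2)=\partial f_1+\partial f_2$ on $\operatorname{dom}f_1\cap\operatorname{dom}f_2$.*

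When $A\neq\emptyset$, define the *gap*

$$\Gamma=\min\{\dim E\mid E\subset X^*\text{ is a linear subspace and }\partial\mu(\bar x)\subset A+E\}\in\{0,1,\dots,\infty\}.$$

Define $\Gamma^\infty$ likewise from $A^\infty$, which always contains $0$, and $\partial^\infty\mu(\bar x)$. A gap is zero exactly when the corresponding lower estimate is an equality.

From now on, $1<p<\infty$, $q=p/(p-1)$, $\ell_p=\ell_p(\mathbb Z^d;\mathbb R)$, and

$$X=(\ell_p)^k,\qquad Y=(\ell_p)^m.$$

These spaces are reflexive, so the closures above are norm closures.

Convolution of sequences is written as a product. The finitely supported sequences form the ring $R=\mathbb R[t_1^{\pm1},\dots,t_d^{\pm1}]$, where $t_j$ acts as the $j$th unit shift. We identify $X^*$ with $(\ell_q)^k$ by

$$\langle v,u\rangle=(v^\top u)(0)=\sum_n v(-n)\cdot u(n),$$

and similarly for $Y^*$. The adjoint of a matrix with entries in $\ell_1$ is then its transpose. The Fourier transform $\hat u$ of a bounded sequence is a $2\pi$-periodic distribution.

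**Definition 2.1.** Suppose that

$$\varphi=\psi+\delta(\cdot;z_1+L_1),\qquad \operatorname{gph}G=D\cap(z_2+L_2),$$

where:

- $L_1,L_2$ are closed linear subspaces of $X\times Y$;
- $\psi$ is the maximum of $\nu_0+1$ continuous affine functions on a polyhedral set given by $\nu_1$ inequalities, and is $+\infty$ elsewhere;
- $D$ is a polyhedral set given by $\nu_2$ inequalities.

The problem has *order at most $\nu$* if $\nu_0+\nu_1+\nu_2\le\nu$. It is *stationary* if $t_jL_i=L_i$ for all $i,j$. It is a *difference problem* if $L_i=\{(x,y)\mid S_ix+T_iy=0\}$ for some matrices $S_i,T_i$ over $R$.

The following facts are known; for (b), see [1, 6, 12, 14]. We include short proofs.

**Lemma 2.1.** *Let $0\neq r\in R$.*

(a) *If $r$ involves only $t_1$, then $r$ is injective on $c_0(\mathbb Z^d)$.*

(b) *If $1\le s<\infty$ and $1/s\ge1/2-1/(2d)$, then $r$ is injective on $\ell_s$.*

*Proof.* (a) By restricting to lines, we may take $d=1$. The complex solutions of $ru=0$ in $c_0(\mathbb Z)$ form a finite-dimensional space on which the shift is bijective. If this space were nonzero, it would contain an eigenvector $(\lambda^n)_{n\in\mathbb Z}$. No such sequence lies in $c_0(\mathbb Z)$.

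(b) Increasing $s$ if necessary, assume $s>2$. Let $u\in\ell_s$ satisfy $ru=0$, and form the matrix $U=(u(a-b))$ with $a,b\in\{1,\dots,j\}^d$. The translates of $r$ supported in this cube are linearly independent and lie in $\ker U$. Hence $\operatorname{rank}U\le Cj^{d-1}$. The inequality $|\operatorname{tr}U|^2\le(\operatorname{rank}U)\sum_{a,b}U_{ab}^2$ gives

$$u(0)^2\le\frac Cj\sum_{|n|_\infty<j}u(n)^2 .$$

Since $d(1-2/s)\le1$, Hölder's inequality bounds the part of the sum with $|n|_\infty>j_0$ by $2j\|u1_{\{|n|_\infty>j_0\}}\|_s^2$. Letting $j\to\infty$ and then $j_0\to\infty$ yields $u(0)=0$. The same argument applies to every translate of $u$. $\square$

The example in [19, Theorem 3.2] is built from two closed subspaces, with no inequalities, and has $\Gamma=\Gamma^\infty=1$. It suggests two questions.

**Question 1.** *How large can the gaps of a difference problem of order at most $\nu$ be?*

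**Question 2.** *Does the answer change for general stationary problems?*

## 3 Lower Bounds for the Gaps

All examples in this section use $\bar z=0$. We first show that each inequality can cost one dimension.

**Proposition 3.1.** *For all $d$, $p$, and $\nu\ge1$, there is a difference problem of order at most $\nu$ with $k=1$ and $\Gamma=\Gamma^\infty=\nu$.*

*Proof.* Choose distinct points $n_1,\dots,n_\nu\in\mathbb Z^d$, and write $y=(y',y'')\in(\ell_p)^\nu\times(\ell_p)^\nu$. Let $\varphi$ be the indicator of $\{y''=0\}$, and put

$$G(x)=\{y\mid y''=(1-t_1)y',\ \ x(n_i)\le y_i'(0)\text{ for }i=1,\dots,\nu\}.$$

The two equations force $y'=0$. So $\mu$ is the indicator of $\{x\mid x(n_i)\le0\text{ for all }i\}$. Both of its subdifferentials at $0$ equal the cone generated by the independent functionals $e_i^*:x\mapsto x(n_i)$.

By Theorem 2.2, an element of $\mathcal S$ has $x$-component $\sum_i\alpha_ie_i^*$ and $y'_i$-component $(1-t_1)\lambda_i-\alpha_i1_{\{0\}}$, where $\alpha_i\ge0$ and $\lambda_i\in\ell_q$. If the latter component vanishes, summing it along the first axis gives $\alpha_i=0$. Since $\partial^\infty\varphi(0)=\partial\varphi(0)$, we obtain $A=A^\infty=\{0\}$. $\square$

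**Remark 3.1.** Take $\nu=1$ above, delete the inequality, and add $y'(0)$ to $\varphi$. The resulting problem has order $0$ and $\mu\equiv0$, while the same computation gives $A=\emptyset$. Thus the condition $A\ne\emptyset$ cannot be omitted from our results on $\partial\mu(\bar x)$.

Infinite gaps come from the following operators.

**Lemma 3.1.** *Let $2<s<\infty$. There is $\rho\in\ell_1$ such that*

(i) *$\rho$ is injective on $\ell_2$;*

(ii) *$Z=\{u\in\ell_s\mid\rho u=0\}$ is infinite-dimensional;*

(iii) *$u\in\ell_s$ and $\rho^2u=0$ imply $\rho u=0$.*

*If $1/s<1/2-1/(2d)$, one can take $\rho\in R$.*

*Proof.* Suppose first that $1/s<1/2-1/(2d)$, so that $d\ge2$. Put

$$r=1+\sum_{j=1}^d(t_j+t_j^{-1}-2),\qquad\rho=r^{d+1}.$$

The zero set $\Sigma$ of $\hat r(\xi)=1-2\sum_j(1-\cos\xi_j)$ in $[-\pi,\pi]^d$ lies in $[-\pi/3,\pi/3]^d$. On this cube, the Hessian of $\hat r$ is negative definite, and the gradient vanishes only at $0\notin\Sigma$. So $\Sigma$ is a compact symmetric hypersurface with nonvanishing Gaussian curvature. It is a null set, which proves (i).

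The Fourier coefficients of its surface measure form a nonzero real sequence $u$ with $ru=0$ and $u(n)=O(|n|^{-(d-1)/2})$; see [18, Chapter VIII, §3]. Hence $u\in\ell_s$. The translates $t_1^ju$ are linearly independent by Lemma 2.1(a), which proves (ii).

Now let $u\in\ell_s$ and $\rho^2u=0$. Then $\hat u$ is supported on $\Sigma$. It has order at most $d$, because periodic $C^d$ functions have absolutely summable Fourier coefficients. A distribution of order at most $d$ annihilates every test function whose derivatives of order at most $d$ vanish on its support [10, Theorem 2.3.3]. Every smooth multiple of $\hat r^{\,d+1}$ has this property. Thus $\hat\rho\hat u=0$, which proves (iii).

For arbitrary $s>2$, use Salem's theorem [16]: for each $\alpha<1/2$, some compact null set $\Sigma$ in the circle carries a probability measure with Fourier coefficients $O(|n|^{-\alpha})$. Take $\alpha>1/s$, and symmetrize the set and the measure. Let $\hat\rho$ be a smooth, even, nonnegative function of $\xi_1$ that vanishes exactly on $\Sigma$, and to infinite order there. Place the Fourier coefficients of the measure on the first axis of $\mathbb Z^d$. The preceding arguments give (i)–(iii). $\square$

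**Theorem 3.1.** *For every $d$ and every $p\ne2$, there is a stationary problem of order $0$ with $k=1$, $m\le2$, $A\neq\emptyset$, and $\Gamma=\Gamma^\infty=\infty$. If (1.1) fails, it can be chosen to be a difference problem.*

*Proof.* Take $\rho$ and $Z$ from Lemma 3.1 with $s=\max\{p,q\}$, choosing $\rho\in R$ if (1.1) fails. In both constructions, $\varphi=\delta(\cdot;L_1)$ and $\operatorname{gph}G=L_2$. Therefore $\mathcal S=L_1^\perp+L_2^\perp$, $A=A^\infty$, and $\partial\mu(0)=\partial^\infty\mu(0)$.

*Case $p>2$.* Let $m=1$ and

$$L_1=\{(x,y)\mid\rho x=0\},\qquad L_2=\{(x,y)\mid x=\rho y\}.$$

On $L_1\cap L_2$ we have $\rho^2y=0$, so $x=0$ by (iii). Thus $\mu=\delta(\cdot;\{0\})$ and $\partial\mu(0)=X^*$. On the other hand,

$$\mathcal S=(Z^\perp\times\{0\})+\{(\lambda,-\rho\lambda)\mid\lambda\in\ell_q\}.$$

Since $\ell_q\subset\ell_2$, the second component vanishes only for $\lambda=0$. Hence $A=Z^\perp$, which has infinite codimension by (ii).

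*Case $p<2$.* Let $m=2$ and

$$L_1=\{(x,y)\mid y_2=0\},\qquad L_2=\{(x,y)\mid y_2=\rho(x-\rho y_1)\}.$$

By (i), $\mu=\delta(\cdot;\rho\ell_p)$, so $\partial\mu(0)=Z\subset\ell_q$. Here

$$\mathcal S=\{(\rho\lambda,-\rho^2\lambda,\eta)\mid\lambda,\eta\in\ell_q\},$$

and (iii) gives $A=\{0\}$. The conclusion follows from (ii). $\square$

## 4 An Averaged Bochner–Riesz Estimate

In this section, $x=(x_1,x_2)$ is a point of $\mathbb R^2$ and $\langle\cdot,\cdot\rangle$ is the inner product of $L^2(\mathbb R^2)$. We write $a\lesssim b$ for $a\le Cb$, with $C$ independent of the scales and of the functions being estimated. We write $a\asymp b$ if also $b\lesssim a$.

For $\sigma>0$ and real numbers $\theta\ne\theta'$, put

$$\Omega^\sigma_{\theta,\theta'}(x)=\frac{|\theta-\theta'|}{\sigma^2}\Big(1+\frac{|x_1+\theta x_2|+|x_1+\theta'x_2|}{\sigma}\Big)^{-4}.$$

Since $|x_1+\theta x_2|+|x_1+\theta'x_2|\asymp|x_1+\theta x_2|+|\theta-\theta'||x_2|$, we have

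$$\Omega^\sigma_{\alpha,\alpha'}\asymp\Omega^\sigma_{\theta,\theta'}\quad\text{whenever}\quad|\alpha-\theta|\lesssim|\theta-\theta'|\asymp|\alpha-\alpha'|.\tag{4.1}$$

**Lemma 4.1.** *For every finite set $\Theta\subset\mathbb R$ and all nonnegative $h_\theta\in L^2(\mathbb R^2)$, $\theta\in\Theta$,*

$$\sum_{\theta\ne\theta'}\langle\Omega^\sigma_{\theta,\theta'}*h_\theta,h_{\theta'}\rangle\lesssim\Big\|\sum_\theta h_\theta\Big\|_2^2,$$

*with an absolute constant.*

*Proof.* By dilation, assume $\sigma=1$. For an interval $\tau=[\alpha,\alpha')$, consider the even probability density

$$P_\tau(x)=\frac{|\tau|}{\pi^2\,(1+(x_1+\alpha x_2)^2)\,(1+(x_1+\alpha'x_2)^2)}\ \ge\ \pi^{-2}\Omega^1_{\alpha,\alpha'}(x).$$

A linear change of variables gives, for $\eta_1\ne0$,

$$\hat P_\tau(\eta)=\exp\Big(-\frac{|\eta_2-\alpha\eta_1|+|\eta_2-\alpha'\eta_1|}{|\tau|}\Big)=\exp\Big(-|\eta_1|\Big(1+\frac{2\operatorname{dist}(\eta_2/\eta_1,\tau)}{|\tau|}\Big)\Big).$$

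Consequently, $0\le\hat P_{\tau'}\le\hat P_\tau\le1$ whenever $\tau'\subset\tau$.

Put $h_\tau=\sum_{\theta\in\tau}h_\theta$ and $\mathcal E(\tau)=\langle P_\tau*h_\tau,h_\tau\rangle$. If $\tau_-$ and $\tau_+$ are the halves of $\tau$, Plancherel's theorem yields

$$\mathcal E(\tau)\ge\mathcal E(\tau_-)+\mathcal E(\tau_+)+2\langle P_\tau*h_{\tau_-},h_{\tau_+}\rangle.$$

Start with an interval $\tau_0\supset\Theta$ and bisect until the points of $\Theta$ are separated. Let $\tau(\theta,\theta')$ be the smallest resulting interval containing $\theta$ and $\theta'$. Telescoping gives

$$\sum_{\theta\ne\theta'}\langle P_{\tau(\theta,\theta')}*h_\theta,h_{\theta'}\rangle\le\mathcal E(\tau_0)\le\Big\|\sum_\theta h_\theta\Big\|_2^2.\tag{4.2}$$

Suppose $\Theta\subset[\theta_0,\theta_0+\Delta]$, and choose $\tau_0=[\theta_0-t,\theta_0+2\Delta-t)$ with $t$ uniformly distributed in $(0,\Delta)$. Fix a pair with $|\theta-\theta'|=\varepsilon$. One generation of intervals has length in $[2\varepsilon,4\varepsilon)$. With probability at least $1/2$, both points lie in the same interval of that generation. In that event, $\varepsilon\le|\tau(\theta,\theta')|<4\varepsilon$, so $P_{\tau(\theta,\theta')}\gtrsim\Omega^1_{\theta,\theta'}$ by (4.1). All terms in (4.2) are nonnegative, and taking expectations completes the proof. $\square$

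Fix a real function $\gamma\in C^\infty(\mathbb R)$ and cutoffs $b\in C_c^\infty(\mathbb R)$ and $\chi\in C_c^\infty(-1,1)$. Let $\mathcal T_\delta$ be the Fourier multiplier with symbol

$$b(\xi_1)\,\chi\big(\delta^{-2}(\xi_2-\gamma(\xi_1))\big).$$

For curved $\gamma$, Córdoba's estimate [4] is $\|\mathcal T_{2^{-J}}f\|_4^4\lesssim J\|f\|_4^4$. We need the same bound for the sum over $J$ scales. Closely related multiscale inequalities are due to Seeger [17], and we make no priority claim for this auxiliary result. Step 1 of the proof is the classical argument of Fefferman [8] and Córdoba.

**Theorem 4.1.** *If $\gamma''$ has no zeros, then for all $J\ge1$ and $f\in L^4(\mathbb R^2)$,*

$$\sum_{j=1}^J\|\mathcal T_{2^{-j}}f\|_4^4\le C(\gamma,b,\chi)\,J\,\|f\|_4^4.$$

*Proof.* We may assume that $f$ is a Schwartz function. Below, $\delta$ ranges over $2^{-1},\dots,2^{-J}$. All relevant first frequency coordinates lie in a fixed compact interval, on which $|\gamma''|\asymp1$.

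*Step 1: decomposition.* Choose $\beta\in C_c^\infty(-1,1)$ with $\sum_{i\in\mathbb Z}\beta(\cdot-i)=1$. For $a\in\delta\mathbb Z$, define $\mathcal T_{\delta,a}$ by multiplying the symbol of $\mathcal T_\delta$ by $\beta((\xi_1-a)/\delta)$.

For fixed $\delta$, the Fourier supports of the products $\mathcal T_{\delta,a}f\cdot\mathcal T_{\delta,a'}f$ have bounded overlap. Indeed, a point in such a support has the form

$$\big(2\zeta,\ \gamma(\zeta+t)+\gamma(\zeta-t)+O(\delta^2)\big),$$

where $t\ge0$ and the numbers $\zeta\pm t$ lie within $\delta$ of $a,a'$ in some order. The $t$-derivative of $\gamma(\zeta+t)+\gamma(\zeta-t)$ has constant sign and size $\asymp t$. So the point determines $\zeta$, and determines $t$ up to $O(\delta)$. By Plancherel's theorem,

$$\|\mathcal T_\delta f\|_4^4\lesssim\sum_{a,a'}I(\delta,a,a'),\qquad I(\delta,a,a')=\int|\mathcal T_{\delta,a}f|^2|\mathcal T_{\delta,a'}f|^2.\tag{4.3}$$

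The substitution $\xi=(a+\delta\eta_1,\ \gamma(a)+\gamma'(a)\delta\eta_1+\delta^2\eta_2)$ turns the symbols of $\mathcal T_{\delta,a}$ into a bounded family of test functions. Their kernels therefore satisfy

$$|K_{\delta,a}(x)|\lesssim\delta^3\big(1+\delta|x_1+\gamma'(a)x_2|+\delta^2|x_2|\big)^{-8}.\tag{4.4}$$

*Step 2: nearby pairs.* For $\sigma\ge1$ and $c\in\sigma^{-1}\mathbb Z$, define $f_c^\sigma$ by applying the multiplier $\beta(\sigma(\xi_1-c))$ to $f$, and put $h_c^\sigma=|f_c^\sigma|^2$. For fixed $x$, the numbers $f_c^\sigma(x)$ are, up to normalization and indexing, the Fourier coefficients of the $2\pi$-periodization of $t\mapsto\check\beta(t)f(x_1-\sigma t,x_2)$. Parseval's identity and the Cauchy–Schwarz inequality give

$$\sum_ch_c^\sigma(x)\lesssim\int|\check\beta(t)|\,|f(x_1-\sigma t,x_2)|^2\,dt.$$

Hence

$$\Big\|\sum_ch_c^\sigma\Big\|_2^2\lesssim\|f\|_4^4.\tag{4.5}$$

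If $\sigma\ge1/\delta$, then

$$\mathcal T_{\delta,a}f=\mathcal T_{\delta,a}g_a,\qquad g_a=\sum_{|c-a|\le2\delta}f_c^\sigma.\tag{4.6}$$

Take $\sigma=1/\delta$, so that this sum has five terms. The kernels in (4.4) are bounded in $L^1$, and therefore

$$\sum_{|a-a'|<8\delta}I(\delta,a,a')\lesssim\sum_a\|\mathcal T_{\delta,a}f\|_4^4\lesssim\sum_c\|h_c^{1/\delta}\|_2^2\lesssim\|f\|_4^4.\tag{4.7}$$

*Step 3: one separated pair.* Let $|a-a'|\ge8\delta$, and let $\sigma$ be the power of $2$ with

$$\sigma\le|a-a'|\delta^{-2}<2\sigma.\tag{4.8}$$

Then $1/\delta\le\sigma\lesssim4^J$. Put $\theta=\gamma'(a)$, $\theta'=\gamma'(a')$, and $\varepsilon=|\theta-\theta'|\asymp\sigma\delta^2$. Use the coordinates $s=x_1+\theta x_2$ and $s'=x_1+\theta'x_2$, for which $ds\,ds'=\varepsilon\,dx$.

Write $\omega_\alpha(s)=\alpha^{-1}(1+|s|/\alpha)^{-4}$. Since $|s'|/\sigma\lesssim\delta|s|+\delta^2|x_2|$, and symmetrically for $s$, (4.4) gives

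$$|K_{\delta,a}|\lesssim\Phi:=\varepsilon\,\omega_{1/\delta}(s)\,\omega_\sigma(s'),\qquad|K_{\delta,a'}|\lesssim\Phi':=\varepsilon\,\omega_\sigma(s)\,\omega_{1/\delta}(s').$$

On the line, $\omega_\alpha*\omega_\sigma\lesssim\omega_\sigma$ for $\alpha\le\sigma$. Thus

$$\Phi*\Phi'\lesssim\varepsilon\,\omega_\sigma(s)\,\omega_\sigma(s')\le\Omega:=\Omega^\sigma_{\theta,\theta'}.$$

By (4.6) and the Cauchy–Schwarz inequality,

$$I(\delta,a,a')\lesssim\langle\Phi*|g_a|^2,\Phi'*|g_{a'}|^2\rangle\lesssim\langle\Omega*|g_a|^2,|g_{a'}|^2\rangle.$$

Fix an even nonnegative Schwartz function $\kappa$ on $\mathbb R$ with integral $1$ and $\operatorname{supp}\hat\kappa\subset[-1,1]$. Let $\kappa_\sigma$ denote convolution in $x_1$ with $\sigma^{-1}\kappa(\cdot/\sigma)$. Translation by $(\sigma t,0)$ changes $\Omega$ by a factor between $(1+2|t|)^{-4}$ and $(1+2|t|)^4$. Hence $\kappa_\sigma\kappa_\sigma\Omega\asymp\Omega$.

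Moreover, $\kappa_\sigma(f^\sigma_c\overline{f^\sigma_{e}})=0$ when $|c-e|\ge3/\sigma$. It follows that

$$\kappa_\sigma|g_a|^2\le5\sum_{|c-a|\le2\delta}\kappa_\sigma h_c^\sigma,$$

and likewise for $a'$. Replace $\Omega$ by $\kappa_\sigma\kappa_\sigma\Omega$, move one $\kappa_\sigma$ onto each of $|g_a|^2$ and $|g_{a'}|^2$, apply these inequalities, and move both operators back. This yields

$$I(\delta,a,a')\lesssim\sum_{|c-a|\le2\delta}\ \sum_{|c'-a'|\le2\delta}\big\langle\Omega^\sigma_{\gamma'(c),\gamma'(c')}*h_c^\sigma,\ h_{c'}^\sigma\big\rangle.\tag{4.9}$$

Here we also used (4.1), which applies because $\tfrac12|a-a'|\le|c-c'|\le\tfrac32|a-a'|$.

*Step 4: summation.* A given triple $(\sigma,c,c')$ occurs in (4.9) for only boundedly many triples $(\delta,a,a')$. Indeed, (4.8) forces $\delta^2\asymp|c-c'|/\sigma$, and for each such $\delta$ there are at most five choices for each of $a$ and $a'$. Only $O(J)$ values of $\sigma$ occur. For each of them, apply Lemma 4.1 to the distinct slopes $\gamma'(c)$, and then apply (4.5). The separated pairs thus contribute $O(J)\|f\|_4^4$ in total. Together with (4.3) and (4.7), this proves the theorem. $\square$

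The consequence we need concerns convolutions of $\ell_p$ and $\ell_q$ sequences. These need not belong to any $\ell_s$ with $s<\infty$, so Lemma 2.1(b) does not apply to them.

**Proposition 4.1.** *Let $d\le3$, and suppose that (1.1) holds. Let $w=v^\top u$, where $u\in(\ell_p)^k$ and $v\in(\ell_q)^k$. If $gw=0$ for some nonzero $g\in R$ not involving $t_d$, then $w=0$.*

*Proof.* Approximating $u$ and $v$ by finitely supported sequences shows that $w\in c_0$. For $d\le2$, the claim follows from Lemma 2.1(a).

Let $d=3$. Interchanging $u$ and $v$ if necessary, assume $2\le p\le3$. Suppose $w\ne0$, and let $\Sigma\subset\mathbb R^2$ be the projection of $\operatorname{supp}\hat w$ onto the first two coordinates.

The nonzero real analytic function $|\hat g|^2$ vanishes on $\Sigma$. Consider the least order of a partial derivative of it that does not vanish identically on $\Sigma$. Some derivative of the preceding order vanishes on $\Sigma$ and has nonzero gradient at a point of $\Sigma$. Near this point, after possibly interchanging $\xi_1$ and $\xi_2$, the set $\Sigma$ lies in an analytic graph $\xi_2=\gamma(\xi_1)$.

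If $\gamma$ is not affine, the zeros of $\gamma''$ are isolated. Then either $\gamma''\ne0$ at a nearby point of $\Sigma$, or the original point is isolated in $\Sigma$ and we may replace $\gamma$ by a constant. In every case, there is an open set $O$ meeting $\Sigma$ such that $\Sigma\cap O$ lies in the graph of some $\gamma\in C^\infty(\mathbb R)$ that is affine or has nowhere vanishing $\gamma''$.

Choose a Schwartz function $\phi$ on $\mathbb R^3$ such that $\hat\phi\in C_c^\infty(O\times\mathbb R)$ is nonzero at a point of $\operatorname{supp}\hat w$. Put

$$U_i=\sum_nu_i(n)\phi(\cdot-n)\in L^p,\qquad V_i=\sum_nv_i(n)\phi(\cdot-n)\in L^q,\qquad W=\sum_{i=1}^kV_i*U_i.$$

Then $\hat W=\hat\phi^{\,2}\hat w$ is nonzero and has compact support in $\{\xi_2=\gamma(\xi_1)\}$. Take $b=1$ near the $\xi_1$-projection of this support and $\chi=1$ near $0$. Let

$$\mathcal M_J=\frac1J\sum_{j=1}^J\mathcal T_{2^{-j}}$$

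act in the first two variables. Its symbol equals $1$ near $\operatorname{supp}\hat W$, so

$$W=\mathcal M_JW=\sum_iV_i*\mathcal M_JU_i.\tag{4.10}$$

The operators $\mathcal M_J$ are uniformly bounded on $L^4(\mathbb R^3)$. In the curved case, this follows from Theorem 4.1, convexity, and Fubini's theorem. In the affine case, their planar kernels are bounded in $L^1$.

Their symbols are uniformly bounded and tend to zero almost everywhere, so $\mathcal M_J\to0$ strongly on $L^2$. Since $2\le p<4$, interpolation and the density of $L^2\cap L^4$ show that $\mathcal M_J\to0$ strongly on $L^p$. Now (4.10) and Hölder's inequality give $W=0$, a contradiction. $\square$

## 5 Differential Stability under a Stationarity Assumption

For a problem as in Definition 2.1, put $L=L_1\cap L_2$ and

$$H_0=\{x^*\mid(x^*,0)\in L_1^\perp+L_2^\perp\},\qquad H=\{x^*\mid(x^*,0)\in L^\perp\}.$$

Clearly $\overline{H_0}\subset H$. The upper bounds reduce to the reverse inclusion.

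**Proposition 5.1.** *If the problem has order at most $\nu$ and $\overline{H_0}=H$, then*

$$\Gamma^\infty\le\nu,\qquad\text{and}\qquad\Gamma\le\nu\ \text{ whenever }A\ne\emptyset.\tag{5.1}$$

*Proof.* Let $z_0^*,\dots,z_{\nu_0}^*$ be the linear parts of the pieces of $\psi$. Let $F$ be spanned by the differences $z_i^*-z_0^*$ and the functionals in the $\nu_1+\nu_2$ inequalities. Then $\dim F\le\nu$.

Along directions annihilated by $F$, the function $\psi-z_0^*$ and the set $D$ are invariant. Hence $\partial\psi(\bar z)\subset z_0^*+F$, and the normal cones to $\operatorname{dom}\psi$ and $D$ lie in $F$. By Theorem 2.2,

$$\mathcal S=\partial\psi(\bar z)+N(\bar z;D)+L_1^\perp+L_2^\perp\subset z_0^*+F+L^\perp.\tag{5.2}$$

The last set is closed. Therefore any two elements of $B$ differ by an element of

$$H'=\{x^*\mid(x^*,0)\in F+L^\perp\}.$$

The quotient $H'/H$ embeds in $(F+L^\perp)/L^\perp$, so $H'=H+E$ with $\dim E\le\nu$.

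The equality in (5.2) gives $A+H_0\subset A$, and hence $A+H\subset A$. For any $a\in A$, Theorem 2.1 now yields

$$\partial\mu(\bar x)=B\subset a+H+E\subset A+E.$$

For the singular subdifferential, replace $\partial\psi(\bar z)$ by $N(\bar z;\operatorname{dom}\psi)$, and replace $z_0^*$ and $a$ by $0$. $\square$

**Theorem 5.1.** *Suppose that (1.1) holds and that $d\le3$ or $k=1$. Then every difference problem of order at most $\nu$ satisfies (5.1). In particular, for order $0$ one has $\partial^\infty\mu(\bar x)=A^\infty$, and $\partial\mu(\bar x)=A$ whenever $A\ne\emptyset$.*

*Proof.* Let $v\in H$, and let $u\in X$ be annihilated by $H_0$. By the Hahn–Banach theorem and Proposition 5.1, it suffices to prove that $v^\top u=0$.

Let $\mathbb F$ be the fraction field of $R$, and put

$$S=\begin{pmatrix}S_1\\S_2\end{pmatrix},\qquad T=\begin{pmatrix}T_1\\T_2\end{pmatrix},\qquad\mathcal V=\{a\in\mathbb F^k\mid Sa\in T\mathbb F^m\}.$$

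By linear algebra over $\mathbb F$, the annihilator of $\mathcal V$ is $\mathcal V^\circ=\{S^\top\lambda\mid T^\top\lambda=0\}$.

Let $a\in\mathcal V\cap R^k$. Clearing denominators gives $0\ne r\in R$ and $y\in R^m$ with $S(ra)+Ty=0$. All translates of $(ra,y)$ lie in $L$, so $r(v^\top a)=0$. Since $v^\top a\in\ell_q$, Lemma 2.1(b) gives

$$v^\top a=0\qquad\text{for all }a\in\mathcal V\cap R^k.\tag{5.3}$$

Next let $c\in\mathcal V^\circ\cap R^k$. There are $0\ne r\in R$ and vectors $\lambda_1,\lambda_2$ over $R$ such that

$$(rc,0)=(S_1^\top\lambda_1,T_1^\top\lambda_1)+(S_2^\top\lambda_2,T_2^\top\lambda_2)\in L_1^\perp+L_2^\perp.$$

All translates of $rc$ lie in $H_0$, so $r(c^\top u)=0$. Lemma 2.1(b), now in $\ell_p$, gives

$$c^\top u=0\qquad\text{for all }c\in\mathcal V^\circ\cap R^k.\tag{5.4}$$

If $k=1$, one of $\mathcal V$ and $\mathcal V^\circ$ equals $\mathbb F$. Then $v=0$ or $u=0$, and we are done.

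Suppose now that $d\le3$. The ring $\Lambda=\mathbb R(t_1,\dots,t_{d-1})[t_d^{\pm1}]$ is a principal ideal domain. The module $\Lambda^k/(\mathcal V\cap\Lambda^k)$ is finitely generated and torsion-free, hence free. So there is a projection matrix over $\Lambda$ with range $\mathcal V\cap\Lambda^k$.

Write this matrix as $\Pi/g$, where $\Pi$ has entries in $R$ and $0\ne g\in R$ does not involve $t_d$. The columns of $\Pi$ lie in $\mathcal V$, and the rows of $gI-\Pi$ lie in $\mathcal V^\circ$. By (5.3) and (5.4),

$$g(v^\top u)=(v^\top\Pi)u+v^\top\big((gI-\Pi)u\big)=0.$$

Proposition 4.1 yields $v^\top u=0$. $\square$

**Remark 5.1.** In contrast with the polyhedral case [19, Theorems 5.1 and 5.2], the closure in the definition of $A$ is needed here. Let $\varphi$ be the indicator of $\{y=0\}$ and $G(x)=\{(1-t_1)x\}$. Then $\partial\mu(0)=\ell_q$, whereas $\{x^*\mid(x^*,0)\in\mathcal S\}$ is the proper dense subspace $(1-t_1)\ell_q$.

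For $p=2$, the classical fiberwise description of invariant subspaces (see Helson [9]) removes the restrictions on $d$, on $k$, and on the form of the equations.

**Theorem 5.2.** *If $p=2$, then every stationary problem of order at most $\nu$ satisfies (5.1).*

*Proof.* Identify the spaces with their duals by the inner product. Let $Q$ be the sum of the orthogonal projections onto $L_1^\perp$ and $L_2^\perp$. Then $\operatorname{ran}Q\subset L_1^\perp+L_2^\perp$ and $\ker Q=L$, so $\overline{\operatorname{ran}Q}=L^\perp$.

Since $Q$ commutes with the shifts, it has a bounded measurable matrix symbol $Q(\xi)$, and $Q(-\xi)$ is the complex conjugate of $Q(\xi)$. If $v\in H$, then $(\hat v(\xi),0)\in\operatorname{ran}Q(\xi)$ for almost every $\xi$.

Let $E_j$ be the set on which the Moore–Penrose inverse of $Q(\xi)$ has norm at most $j$. These sets are measurable and symmetric, and they increase to the whole torus. Define real sequences $v_j$ by $\hat v_j=1_{E_j}\hat v$. Then $(v_j,0)\in\operatorname{ran}Q$, so $v_j\in H_0$, and $v_j\to v$. Proposition 5.1 applies. $\square$

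We can now answer Question 1 for $d\le3$ or $k=1$, and Question 2 in full.

**Theorem 5.3.** *Fix $d,k\ge1$, $1<p<\infty$, and $\nu\ge0$. Take suprema over all $m$, all problems of order at most $\nu$ in the indicated class, and all $\bar z$ at which the gap is defined.*

(a) *Suppose that $d\le3$ or $k=1$. For difference problems,*

$$\sup\Gamma=\sup\Gamma^\infty=\begin{cases}\nu&\text{if }|1/p-1/2|\le1/(2d),\\ \infty&\text{otherwise.}\end{cases}$$

(b) *For stationary problems, with arbitrary $d$ and $k$, both suprema equal $\nu$ if $p=2$ and $\infty$ if $p\ne2$.*

*Proof.* The upper bounds are Theorems 5.1 and 5.2. For $k=1$, the lower bounds are Proposition 3.1 and Theorem 3.1. Adding parameter components on which the problem does not depend replaces each estimate and subdifferential by its product with $\{0\}$, and leaves the gaps unchanged. $\square$

## 6 Conclusions

For difference problems with $d\le3$ or $k=1$, the worst-case gap in the lower estimates of [2, 19] is exactly $\nu$ in the range (1.1), including its endpoints when $d\ge2$, and is infinite outside it. For general stationary problems, the range shrinks to $p=2$.

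We do not know whether Theorem 5.1 holds for $d\ge4$, $k\ge2$, and $p\ne2$. Only Proposition 4.1 is missing in that case. Our proof of it would require uniformly bounded Fourier cutoffs around hypersurfaces in $\mathbb R^{d-1}$. By a theorem of de la Salle [5, Theorem 1.9], radial cutoffs of this kind around a sphere can exist for $p\ne2$ only if a form of the Kakeya conjecture holds in that dimension; see [11] for background. This limits the present method, but we have not shown that the optimization statement itself implies that conjecture.
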